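# Limits of Doubly Adaptive Quantization in High-Dimensional Strongly Convex Federated Learning with Stateless Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many wireless federated learning (FL) systems, clients restart from each broadcast and the server rebuilds the model from the latest uploads. Doubly adaptive quantization saves energy in such systems by varying the quantization levels over rounds and clients. This paper determines how much can be saved, over all encoders and schedulers, for smooth and strongly convex losses. We fix the condition number and the data shares, let the target error $2^{-k}$ tend to zero, take dimension $Z\ge k^4$, and cap the number of rounds and the upload lengths at $2^{Z/k^3}$. If at least one client is stateless and the server stores $s$ bits per parameter, the least worst-case uplink traffic is $(k-s)_+^2/(2\gamma)+O(k\log^2k)$ bits per parameter. The slope $\gamma$ is an explicit function of the condition number and the data shares of the stateless clients. The earlier lower bounds known to us are linear in $k$. If all clients are stateless, $s\le1$, and each client has a fixed energy per bit, adaptation to the training process asymptotically halves the least uplink energy. Adaptation to clients divides it by the ratio of the mean to the smallest energy per bit.

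## I. Introduction

Federated learning (FL) trains a model on data that stay with the clients. Over a wireless network, every uploaded bit drains a client's battery, and quantization is the usual remedy. Han et al. [1] choose the number of bits per parameter, called the quantization level, separately for each client and round. Their design raises the levels as training proceeds and lowers them for clients with large datasets.

That design comes from an upper bound for one algorithm, so it does not show how much energy every design must spend. The answer depends on a feature of the architecture in [1]: almost nothing is stored between rounds. A client restarts from the broadcast, and the server forms the new model from the latest uploads. Any progress that is to be kept must therefore cross the uplink again.

This suggests that the levels must rise, but it does not prove it. A protocol might exchange short residuals or hashes and assemble a precise model only at the end. We show that such protocols do not avoid the rise in the worst case, and we compute the least traffic with its leading constant.

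### A. Related Works

Rising levels were proposed in [2], and [3] adapted the levels to both time and clients. In [4], model uploads were given growing precision while differential uploads were not, and the authors asked whether the growth could be reduced on the downlink. Like [1], these works study particular schemes and give no converse over all encoders.

Converses for arbitrary encoders go back to [5]. For error $2^{-k}$ in dimension $Z$, the bounds of [5], [6] have order $Zk$ when the number of clients and the condition number are fixed. Differential quantization attains this order when all parties have memory [6], [7]. These bounds therefore cannot detect the cost of missing memory.

Other lower bounds count rounds or queries, under structural assumptions [8], [9] or in oracle models [10]. Memory bounds for convex optimization [11] concern the peak memory of an algorithm with a gradient oracle. Our cost is closer to cumulative memory in cryptography [12], but each client may compute anything from its entire loss.

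Our proofs borrow several ideas. The lower bound combines the split chain of [8], pointer chasing [13], random padded partitions [14], [15], and smooth interpolation [16]. The matching protocol varies the Peaceman–Rachford iteration of FedSplit [17]. It uses linear coding of sums [18] and lattice decoding with side information [19].

### B. Contributions

All results concern smooth, strongly convex losses in the high-accuracy, high-dimensional regime of Assumptions 1 and 2.

- We prove that rising precision is necessary. If even one client is stateless, an accurate protocol needs about $k/\gamma$ broadcasts, the $j$-th of which has about $j\gamma$ bits per parameter. The construction stores each link of a chain at a secret address, of which a stateless client must be reminded.
- We give a matching protocol for arbitrary data shares, any nonempty set of stateless clients, and any server memory. The least uplink traffic is $Z(k-s)_+^2/(2\gamma)+O(Zk\log^2k)$.
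- For the architecture of [1] with fixed uplink rates, we find the asymptotic value of each kind of adaptation. Adaptation in time saves a factor of two in uplink energy.

Section II sets up the model, and Section III proves the lower bound. Section IV poses the energy problem, which Section V solves. Section VI evaluates the solution, and Section VII concludes.

## II. Federated Learning with Limited Memory

### A. Federated Learning Process

A server and $U\ge2$ clients minimize $F=\sum_iw_iF_i$ over $\mathbb R^Z$. Client $i$ has dataset size $D_i$ and share $w_i=D_i/\sum_lD_l>0$. A nonempty set $\mathcal A$ of clients is *stateless*. Round $n$ has three steps.

*1) Broadcasting:* The server sends a bit string to all clients.

*2) Local processing and uploading:* The clients simultaneously upload bit strings, of lengths $Zq_i^n$. For $i\in\mathcal A$, the upload is a function of $F_i$ and the current broadcast. The other clients may also use all earlier broadcasts. An unscheduled client uploads the empty string. We call $q^n=\sum_iq_i^n$ the total level.

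*3) Aggregation:* From the uploads and a memory of $\lfloor sZ\rfloor$ bits, the server computes its new memory and either the next broadcast or the output $\hat\theta$.

These maps are arbitrary measurable functions. They may depend on $n$ and on shared randomness independent of the losses, such as channel states.

The process of [1] has only stateless clients and $s\le1$, since its server keeps only $O(U)$ scalars. Its real-valued broadcast can be replaced by the bits from which it is computed.

### B. Assumptions and Definitions

**Assumption 1.** Each $F_i$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu>1$. The minimizer $\theta^*$ of $F$ satisfies $\|\theta^*\|\le1$.

**Assumption 2.** The quantities $\kappa,U,w,\mathcal A$ are fixed, $k$ is sufficiently large, and $Z\ge k^4$. The number of rounds and the length of each upload are at most $B=\lfloor2^{Z/k^3}\rfloor$.

Since $B\ge\lfloor 2^{Z^{1/4}}\rfloor$, the cap admits all protocols of polynomial size. Implicit constants depend only on the fixed quantities, and $\log$ has base two.

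**Definition 1.** A protocol is *$k$-accurate* if $\Pr[\|\hat\theta-\theta^*\|\le2^{-k}]\ge1-1/k$ on every instance satisfying Assumption 1.

**Definition 2.** Let
$$K=\frac{\kappa+1}{\kappa-1},\qquad \alpha=\sum_{i\in\mathcal A}w_i,\qquad \beta=\Big(2\max_{i\in\mathcal A}w_i-\alpha\Big)_+ .$$
Let $c>1$ solve
$$(\alpha c+1-\alpha)^2-\beta^2(c^2-1)=K^2. \tag{1}$$
The *slope* is $\gamma=\log(c+\sqrt{c^2-1})$, and $\rho=2^{-\gamma}$.

The left side of (1) equals 1 at $c=1$. Its derivative is positive and nondecreasing for $c\ge1$, because $\beta\le\alpha$ and $\beta<1$. Hence the root is unique and increases smoothly with $K$.

We scale the losses so that $L-\mu=2$. Then $F_i=\frac K2\|\cdot\|^2+\phi_i$, and the condition on $F_i$ says exactly that $\nabla\phi_i$ is 1-Lipschitz. The minimizer is characterized by
$$\sum_iw_i\nabla\phi_i(\theta^*)=-K\theta^*. \tag{2}$$

## III. Lower Bound Analysis

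### A. Preliminaries

For $|t_i|<1$, define $P_i(x,e)=(x+t_ie)/\rho$ and $Q_i(x,e)=t_ix+e$. Expanding the squares gives
$$\rho^2\|P_i(x,e)\|^2-\|Q_i(x,e)\|^2=(1-t_i^2)(\|x\|^2-\|e\|^2). \tag{3}$$

**Lemma 1.** *Fix a unit vector $o\in\mathbb R^3$. There are $b_1,\dots,b_U\in\mathbb R^3$ and, for $i\in\mathcal A$, numbers $t_i\in(-1,1)$ and $\omega_i>0$, all continuous in $K$, with the following properties.*

*(a) We have $\sum_iw_ib_i=-Ko$. For $i\notin\mathcal A$, $\|b_i\|=1$. For $i\in\mathcal A$, the vectors $P_i(o,b_i)$ and $Q_i(o,b_i)$ are orthogonal and have the same nonzero length.*

*(b) In any dimension, if $\sum_iw_ie_i=-Kx$ and $\|e_i\|\le\|x\|$ for $i\notin\mathcal A$, then*
$$\sum_{i\in\mathcal A}\omega_i\|P_i(x,e_i)\|^2\le\sum_{i\in\mathcal A}\omega_i\|Q_i(x,e_i)\|^2 .$$

*Proof:* See Appendix A. ∎

Part (a) yields the hard instance and part (b) yields the protocol, which is why the constants will match.

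We also use [16, Theorem 4], applied to $\frac K2\|\cdot\|^2+\phi$. It states that finitely many triples $(\theta,g,f)$ are the points, gradients and values of a function $\phi$ with 1-Lipschitz gradient if and only if every pair satisfies
$$4\big|f-f'-\tfrac12\langle g+g',\theta-\theta'\rangle\big|\le\|\theta-\theta'\|^2-\|g-g'\|^2. \tag{4}$$
We take the explicit interpolant of [16, Remark 2], which depends measurably on the triples.

### B. Hard Instances

The instance has $J$ layers. Put $\sigma=1-1/J$. In this subsection and in Appendices B and C, Lemma 1 is applied with $K/\sigma$ in place of $K$, and $r$ denotes the corresponding value of $\rho$. Since $r=\rho-O(1/J)$, the amplitudes
$$a_l=(1-r)r^l/4,\qquad 1\le l\le J,$$
are $\Theta(\rho^l)$ uniformly in $l$. We choose $J=k/\gamma-O(1)$ so that $a_J\ge2^{1-k}$. With a small constant $c_0$ fixed in Appendix B, set
$$\Lambda=(U+2)B(B+1),\quad M=(4U)^{2J}\Lambda,\quad \delta=c_0/J,\quad d=\lceil8\delta^{-2}\ln(16UJ^2M^22^J)\rceil .$$
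Assumption 2 gives $d=O(Z/k)$. Write $\theta=(x,y)\in\mathbb R^{Z'}\times\mathbb R^d$, where $Z'=Z-d$. The block $x$ holds the addresses, and $y$ holds the chain. Define
$$\ell_l=-Z'\log(4\mathrm eJ^2a_l)\ \ge\ Z(l\gamma-O(\log k)). \tag{5}$$
These numbers increase with $l$, and $\ell_1<0$.

**Lemma 2.** *There are a finitely supported random vector $\xi\in\mathbb R^{Z'}$ with $\|\xi\|\le1/4$ and address maps $\mathrm{ad}_1,\dots,\mathrm{ad}_J$ on its support such that:*

- *each value of $\mathrm{ad}_l(\xi)$ has probability at most $2^{-\ell_l}$;*
- *points with different values of $\mathrm{ad}_l$ are at least $Ja_l$ apart.*

*Proof:* Let $\mathcal B$ be the ball of radius $1/4$, and put $\tau_l=Ja_l$. Independently for each layer, draw an infinite sequence of uniform centers from a ball containing the $(J+1)\tau_l$-neighborhood of $\mathcal B$. The address of a point is the index of the first center within distance $(J+1)\tau_l$. By compactness, only finitely many addresses occur, almost surely.

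Keep a point if, in every layer, this center is within distance $J\tau_l$. Each point is kept with probability $(J/(J+1))^{JZ'}\ge\mathrm e^{-Z'}$. Fix centers for which at least this fraction of $\mathcal B$ is kept, and let $\xi$ be uniform on the kept set. An address then has probability at most $(4\mathrm eJ\tau_l)^{Z'}=2^{-\ell_l}$.

If two kept points have different addresses, the earlier center is within $J\tau_l$ of one and farther than $(J+1)\tau_l$ from the other. This gives the separation. Finally, replace all points that have the same $J$ addresses by one representative. ∎

The random instance is built in four steps.

*1) Secrets:* Draw independent copies $\xi_1,\xi_2$ of $\xi$. Client 2 holds $\xi_2$, and every other client holds $\xi_1$. A client's *true addresses* are those of the secret that it does not hold.

*2) Planted chain:* For each client, choose orthonormal $\hat u_i,\hat v_i\in\mathbb R^3$ whose span contains $o$ and $b_i$. For $i\in\mathcal A$, take the directions of $P_i(o,b_i)$ and $Q_i(o,b_i)$. Otherwise take $\hat u_i=o$. In both cases $\langle o,\hat u_i\rangle>0$, since $(1-t_i^2)o=rP_i-t_iQ_i$ for $i\in\mathcal A$.

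Draw independent matrices $G_l\in\mathbb R^{d\times3}$ with independent $N(0,1/d)$ entries. Put $u_{i,l}=G_l\hat u_i$ and $v_{i,l}=G_l\hat v_i$. Also draw independent uniform indices $\pi_{i,l}\in\{1,\dots,M\}$.

For any index sequence $\pi$ of client $i$, write $\pi^\flat_l=\pi_{l-1}$ if $i\in\mathcal A$, with $\pi_0=1$. Write $\pi^\flat_l=\pi_l$ if $i\notin\mathcal A$.

*3) Tables:* Client $i$ holds a table $X_i$ with entries $u[l,\mathrm{ad},m]$ and $v[l,\mathrm{ad},m]$ for every layer $l$, address $\mathrm{ad}$ and index $m\le M$. At the true address of layer $l$, the $u$-entry with index $\pi_{i,l}$ is $u_{i,l}$, and the $v$-entry with index $\pi^\flat_{i,l}$ is $v_{i,l}$. All other entries are fresh $N(0,I_d/d)$ vectors.

Because $\hat u_i\perp\hat v_i$, each table on its own consists of independent Gaussian vectors. It is independent of the secrets and indices.

*4) Losses:* A support point $\xi$ is *regular* for client $i$ if the Gram matrix of the $2JM$ entries at its addresses is entrywise within $\delta$ of the identity. A *candidate* consists of a regular $\xi$ and any index sequence $\pi$. It selects $u_l=u[l,\mathrm{ad}_l(\xi),\pi_l]$ and $v_l=v[l,\mathrm{ad}_l(\xi),\pi_l^\flat]$, and defines
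$$\zeta_l=a_l\big(\langle o,\hat u_i\rangle u_l+\langle o,\hat v_i\rangle v_l,\ \langle b_i,\hat u_i\rangle u_l+\langle b_i,\hat v_i\rangle v_l\big),\qquad (y,e)=\sum_l\zeta_l .$$
Let $x$ be $\xi$ plus the client's own secret. Put $g_i=-K\xi_i/w_i$ for $i=1,2$, and $g_i=0$ otherwise. With the bracket $[(y,e),(y',e')]=\langle y,e'\rangle-\langle y',e\rangle$, prescribe for every candidate
$$\nabla\phi_i(x,y)=(g_i,\sigma e),\qquad \phi_i(x,y)=\langle g_i,x\rangle+\frac\sigma2\Big(\langle y,e\rangle+\sum_{l'<l}[\zeta_l,\zeta_{l'}]\Big). \tag{6}$$
If there is no candidate, take $\phi_i=0$.

**Lemma 3.** *The data (6) always satisfy (4), so they define a loss $F_i$ that depends only on client $i$'s table and own secret. With probability at least $1-2^{-J}$, the secret that each client does not hold is regular for it. On this event, Assumption 1 holds and*
$$\theta^*=\Big(\xi_1+\xi_2,\ \sum_la_lG_lo\Big). \tag{7}$$

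*Proof:* See Appendix B. ∎

### C. Results

Fix a deterministic protocol. Put $n_0=0$, and let $n_j$ be the first round after $n_{j-1}$ whose broadcast is longer than $\ell_j$ bits. If there is none, put $n_j=\infty$.

For $i\in\mathcal A$, let $R_{i,j}$ list the replies that client $i$ would give, in every round, to every broadcast of at most $\ell_j$ bits. Let $T_j$ consist of these lists and all uploads made before round $n_j$.

Write $\Xi=(\xi_1,\xi_2)$ and $W_{i,l}=(\pi_{i,l},u_{i,l},v_{i,l})$. The symbols $W_{<j}$ and $W_{\ge j}$ collect these variables over all clients and the indicated layers.

**Lemma 4.** *The law of $(\Xi,W_{<J},T_J,W_{\ge J})$ is within total variation distance $2^{-J}$ of a law under which $W_{\ge J}$ keeps its distribution and is independent of the other three components.*

*Proof:* See Appendix C. ∎

Thus $J-1$ long broadcasts reveal almost nothing about the last layer, even if all replies to short broadcasts are given away.

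**Theorem 1.** *Under Assumption 2, there are a constant $C$, an integer $J\ge k/\gamma-C$, and a distribution on instances satisfying Assumption 1 with the following property. For every protocol, even with $s=\infty$, with probability at least $1-2^{2-J}$ at least one of these events occurs:*

- *$\|\hat\theta-\theta^*\|>2^{-k}$;*
- *there are rounds $n_1<\dots<n_J$ such that the broadcast in round $n_j$ has more than $Z(j\gamma-C\log k)$ bits, for every $j$.*

*Proof:* The distribution does not depend on the protocol, so we may fix the shared randomness. By (5), the second event occurs whenever $n_J<\infty$.

If $n_J=\infty$, the output is a function of $T_J$. On the event of Lemma 3, an error of at most $2^{-k}\le a_J/2$ then places $G_Jo$ in a ball of radius $1/2$ whose center is determined by $(T_J,W_{<J})$.

An independent $N(0,I_d/d)$ vector lies in such a ball with probability at most $\Pr[\chi^2_d\le d/4]\le2^{-J}$, since a centered ball has the largest Gaussian measure. By Lemma 4, the actual probability is at most $2^{1-J}$. Conditioning on the event of Lemma 3 at most doubles it. ∎

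## IV. Problem Formulation

### A. Communication Model

As in [1], clients transmit with fixed power. We take the uplink rates to be constant, so client $i$ spends a fixed energy $\eta_i>0$ per bit. Let $\bar\eta=U^{-1}\sum_i\eta_i$ and $\eta_{\min}=\min_i\eta_i$. Computation energy is not counted, and no deadline is imposed.

### B. Optimization Problem

Over the protocols of Section II, we consider
$$\textbf{P1:}\quad E^*=\inf\ \sup_{F_1,\dots,F_U}\ \mathbb E\sum_n\sum_i\eta_iZq_i^n\qquad\text{s.t. the protocol is $k$-accurate.}$$
To measure the value of adaptation, we may add either or both of the following constraints.

- **C1:** $q_i^n$ does not depend on the round $n$.
- **C2:** $q_i^n$ does not depend on the client $i$.

## V. Problem Solution

We first give an iteration that contracts by $\rho$. We then encode it so that only one precise vector is uploaded per step.

### A. Splitting Iteration

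The state is $\psi=(\psi_i)_{i\in\mathcal A}$, with norm $\|\psi\|_\omega^2=\sum_{i\in\mathcal A}\omega_i\|\psi_i\|^2$. Its target is $\psi_i^*=Q_i(\theta^*,\nabla\phi_i(\theta^*))$. Put $\lambda_i=-w_i/(K-\sum_{l\in\mathcal A}w_lt_l)$, and let $\Theta(\psi)$ be the fixed point of
$$\theta\mapsto\sum_{i\in\mathcal A}\lambda_i\psi_i+\sum_{i\notin\mathcal A}\lambda_i\nabla\phi_i(\theta). \tag{8}$$
This map contracts by a factor of at most $(1-\alpha)/(K-\alpha)<1$. Hence $\Theta$ is Lipschitz, and (2) gives $\Theta(\psi^*)=\theta^*$.

Given $\theta$ and $\psi_i$, client $i\in\mathcal A$ computes $x_i$ and $\psi_i^+$ from
$$x_i+t_i\nabla\phi_i(x_i)=\theta+t_i(\psi_i-t_i\theta),\qquad \psi_i^+=Q_i(x_i,\nabla\phi_i(x_i)). \tag{9}$$
The first equation has a unique solution because $|t_i|<1$.

Put $e_i=\psi_i-t_i\theta-\nabla\phi_i(\theta^*)$. Since $\nabla\phi_i$ is 1-Lipschitz, (3) and (9) give
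$$\|\psi_i^+-\psi_i^*\|\le\rho\|P_i(\theta-\theta^*,e_i)\|,\qquad Q_i(\theta-\theta^*,e_i)=\psi_i-\psi_i^* .$$
For $i\notin\mathcal A$, put $e_i=\nabla\phi_i(\theta)-\nabla\phi_i(\theta^*)$. If $\theta=\Theta(\psi)$, then $\sum_iw_ie_i=-K(\theta-\theta^*)$, so Lemma 1(b) applies. Since $P_i(\theta-\theta^*,e_i)$ is affine in $\theta$, every $\theta$ satisfies
$$\|\psi^+-\psi^*\|_\omega\le\rho\|\psi-\psi^*\|_\omega+O(\|\theta-\Theta(\psi)\|). \tag{10}$$

### B. Quantization and Coding

**Theorem 2.** *Under Assumptions 1 and 2, there is a deterministic $k$-accurate protocol with $k/\gamma+O(1)$ stages, in which stage $j$ uploads at most $(j\gamma-s)_++O(\log^2k)$ bits per parameter.*

*If all clients are stateless, each stage is one round. For any prescribed fractions $\varsigma_i^n\ge0$ with $\sum_i\varsigma_i^n=1$, one can then achieve*
$$q_i^n\le\varsigma_i^n(n\gamma-s)_++O(\log k).$$

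*Proof:* We define the quantized iterates, bound their errors, and then describe the messages.

*Iterates.* Let $\theta^0=0$ and $\Delta_j=\rho^j/(k\sqrt Z)$. In stage $j$, each $i\in\mathcal A$ applies (9) to $(\theta^{j-1},\psi_i^{j-1})$, except that it uses $x_i=0$ in stage 1. It rounds $\lambda_i\psi_i^+/\Delta_j$ to a nearest $z_i\in\mathbb Z^Z$ and sets $\psi_i^j=\Delta_jz_i/\lambda_i$.

Starting from $\vartheta=\theta^{j-1}$, each $i\notin\mathcal A$ rounds $\lambda_i\nabla\phi_i(\vartheta)/\Delta_j$ to $z_i$, and $\vartheta$ is replaced by $\Delta_j\sum_iz_i$. This rounded form of (8) is repeated $O(\log k)$ times, enough to contract by $1/k$. The result is $\theta^j$. If all clients are stateless, one evaluation suffices.

*Errors.* Let $A_j=\rho^{-j}\|\psi^j-\psi^*\|_\omega$ and $H_j=\rho^{-j}\|\theta^j-\Theta(\psi^j)\|$. Then $A_1=O(1)$ and $H_1=O(1/k)$. By (10) and the contraction of (8),
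$$A_j\le A_{j-1}+O(H_{j-1}+1/k),\qquad H_j\le O(H_{j-1}+A_{j-1}+A_j+1)/k .$$
Put $\bar A_j=1+\max_{l\le j}A_l$. For large $k$, induction on the second inequality gives $H_j=O(\bar A_j/k)$. The first then gives $\bar A_j\le(1+O(1/k))\bar A_{j-1}$.

Hence, for $j\le2k/\gamma$, the state $\psi^j$ and every $\vartheta$ of stage $j$ are within $O(\rho^j)$ of their targets. In particular, $k/\gamma+O(1)$ stages suffice.

*Hashing.* For some constant integer $A$, the error bounds give two estimates that are accurate to within $Ak\sqrt Z$:

- $\theta^{j-1}/\Delta_j$ estimates each sum $\sum_iz_i$ of stage $j$;
- $\lambda_iQ_i(\theta^j,\nabla\phi_i(\theta^j))/\Delta_j$ estimates $z_i$ for $i\in\mathcal A$.

By a volume bound, the ball of radius $2Ak\sqrt Z$ contains at most $V=(14Ak)^Z$ integer points. Take a prime $p\in(V,2V]$. A random linear map $\chi:\mathbb Z^Z\to\mathbb Z_p$ vanishes at any given nonzero integer point of this ball with probability $1/p$, so some $\chi$ vanishes at none. Each of the vectors above is therefore determined by its estimate and its hash, which has $O(Z\log k)$ bits.

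*Messages.* Stage $j$ starts with a broadcast of $\theta^{j-1}$ and the previous hashes of the stateless clients. The second estimate lets each of them recover $\psi_i^{j-1}$. The clients upload $\chi(z_i)$, and the server forwards these hashes during the repetitions. By linearity and the first estimate, the clients with memory decode each new $\vartheta$.

The same volume bound shows that the lattice point $\theta^{j-1}$ has a description of $Z(j\gamma+O(\log k))$ bits. The server stores as much of it as fits. The remainder is uploaded in the last round of the stage, together with the current hashes of the stateless clients. The server then decodes $\theta^j$.

If some client has memory, it makes this last upload. Otherwise the stage has one round, all clients have just received $\theta^{j-1}$, and they divide its description in the prescribed fractions. ∎

### C. Optimal Value

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

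*(a) If every $\eta_i=1$, then for any nonempty $\mathcal A$ and any $s\ge0$,*
$$E^*=Z\Big(\frac{(k-s)_+^2}{2\gamma}+O(k\log^2k)\Big).$$

*(b) If all clients are stateless and $s\le1$, then $E^*$ equals $(1+O(\log k/k))\,Zk^2/\gamma$ times the following factor.*

| | Constant in time (C1) | Adaptive in time |
|---|---|---|
| **Equal across clients (C2)** | $\bar\eta$ | $\bar\eta/2$ |
| **Adaptive across clients** | $\eta_{\min}$ | $\eta_{\min}/2$ |

*Proof:* Replace the broadcast of round $n+1$ by the uploads of round $n$, their lengths, and the server's old memory. The clients can compute the original broadcast from these. The new broadcast has at most $Z(q^n+s+1)$ bits, and the first broadcast can be empty.

Apply Theorem 1 to this version of a $k$-accurate protocol. With probability $1-O(1/k)$, there are at least $J$ rounds, and
$$q^{n_j-1}\ge j\gamma-s-C\log k-1 \tag{11}$$
for every $j$ for which the right side is positive. Summing over these distinct rounds shows that the expected traffic is at least $Z\big((k-s)_+^2/(2\gamma)-O(k\log k)\big)$. Theorem 2 gives the matching upper bound in (a).

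For (b), a bit costs at least $\eta_{\min}$, and under C2 the average cost is $\bar\eta$. Under C1, inequality (11) with $j=J$ forces a total level of $k-O(\log k)$ in each of at least $J$ rounds. This proves the four lower bounds.

For the upper bounds, use Theorem 2 with equal fractions under C2. Otherwise give the whole description to a cheapest client. Pad the uploads as the constraints require. ∎

***Remark 1:*** *By (11), on the hard instances the $j$-th largest total level is at least $k-s-j\gamma-O(\log k)$ with probability $1-O(1/k)$. This also bounds from below any nonnegative per-round cost that increases with the total level. The factor of two is specific to costs that are linear in the bits.*

***Remark 2:*** *If all clients are stateless, the optimal total level can be divided among them arbitrarily, up to $O(\log k)$ bits per parameter each. Accuracy alone therefore does not tie a client's level to its dataset size. Clients with large datasets can be given low levels, as in [1], with no loss in the leading term of the traffic.*

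## VI. Numerical Examples

If no client holds more than half of the stateless data, then $\beta=0$, and (1) gives
$$\gamma=\log\frac{\sqrt{\kappa'}+1}{\sqrt{\kappa'}-1},\qquad \kappa'=1+\alpha(\kappa-1).$$
In general, $\gamma\ln2\sim2/\sqrt{\kappa(\alpha-\beta^2)}$ as $\kappa\to\infty$. The table evaluates (1) for ten clients and $\kappa=100$.

| Data shares | Stateless clients | $\gamma$ | Leading constant $1/(2\gamma)$ |
|---|---|---|---|
| All at most $1/2$ | 10 | 0.290 | 1.73 |
| Largest share $0.9$ | 10 | 0.477 | 1.05 |
| Equal | 5 | 0.409 | 1.22 |
| Equal | 1 | 0.954 | 0.52 |

In a fully stateless system, unequal dataset sizes change the leading term only when one client holds a majority of the data. The last row shows that a single stateless client among ten already incurs about 30% of the fully stateless traffic.

## VII. Conclusion

We have determined the leading term of the uplink cost of smooth, strongly convex FL with stateless clients, at high accuracy and in high dimension. Without server memory, the cost is quadratic in the number of accurate bits. For the architecture of [1] with fixed uplink rates, adaptation in time halves the least uplink energy, and adaptation to clients divides it by $\bar\eta/\eta_{\min}$.

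These are worst-case asymptotic results, and they do not predict the savings on a particular neural network. The hard losses have exponentially long descriptions, and dataset sizes enter only through the weights. The protocol uses up to $U$ channels, and we have not made its hash decoding efficient. We leave open the exact costs for quadratic losses, for fewer channels, and for fading with deadlines.

## Appendix

### A. Proof of Lemma 1

Choose unit vectors $m_i\perp o$ for $i\in\mathcal A$ with $\|\sum_{i\in\mathcal A}w_im_i\|=\beta$. If $\beta=0$, this is possible because the weights are the side lengths of a possibly degenerate plane polygon. If $\beta>0$, let $i_0$ be the largest stateless client, and take $m_i=-m_{i_0}$ for the others.

Put $\bar c=\sqrt{c^2-1}$ and
$$\nu=-\frac{Ko+\bar c\sum_{i\in\mathcal A}w_im_i}{\alpha c+1-\alpha},\qquad b_i=\begin{cases}\bar c\,m_i+c\nu,&i\in\mathcal A,\\ \nu,&i\notin\mathcal A.\end{cases}$$
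Then $\sum_iw_ib_i=-Ko$, and (1) says that $\|\nu\|=1$.

For $i\in\mathcal A$, identify the plane spanned by $o,m_i$ with $\mathbb C$, sending these vectors to $1,\mathrm i$. The plane contains $\nu$ and $b_i$, and we claim that $\operatorname{Im}b_i>0$. If $\beta=0$, then $\operatorname{Im}b_i=\bar c$. If $\beta>0$, then $\langle\nu,m_{i_0}\rangle<0$, so $\langle b_i,m_{i_0}\rangle<0$ for all $i\ne i_0$. The weighted sum of these inner products over all clients vanishes, so $\langle b_{i_0},m_{i_0}\rangle>0$. This proves the claim.

Thus $b_i$ lies on the upper arc of the circle $\Gamma$ with center $\mathrm i\bar c$ and radius $c$, and $\nu$ is the outward normal at $b_i$. The circle passes through $\pm1$ and $\mathrm i/\rho$.

The maps $\mathcal M_t(z)=(z+t)/(1+tz)$, $|t|<1$, become the positive dilations in the coordinate $(1+z)/(1-z)$. Hence they preserve the disc bounded by $\Gamma$ and act simply transitively on its upper arc. Choose $t_i$ with $\mathcal M_{t_i}(b_i)=\mathrm i/\rho$. Then $Q_i(1,b_i)=\mathrm iP_i(1,b_i)\ne0$, which proves (a).

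For (b), define for $i\in\mathcal A$
$$N_i(z)=|P_i(1,z)|^2-|Q_i(1,z)|^2=|1+t_iz|^2\big(\rho^{-2}-|\mathcal M_{t_i}(z)|^2\big).$$
The disc bounded by $\Gamma$ lies in $\{|z|\le1/\rho\}$, so $N_i\ge0$ on it. At $b_i$, the function vanishes and has nonzero gradient, which must therefore be a negative multiple of $\nu$. Its quadratic part is a multiple of $|z|^2$. Hence, for some $\omega_i>0$ and real $h_i$,
$$\omega_iN_i(z)=w_i\big(-2\langle\nu,z-b_i\rangle-h_i|z-b_i|^2\big). \tag{12}$$
The symmetry $N_i(\bar z)=N_i(z)$ gives $h_i\operatorname{Im}b_i=\operatorname{Im}\nu$. For $i\notin\mathcal A$, (12) holds with $N_i(z)=1-|z|^2$, $\omega_i=w_i$ and $h_i=1$. All these choices are continuous in $K$.

Take real $z_i$ with $\sum_iw_iz_i=-K$, and put $d_i=z_io-b_i$. Then $\sum_iw_id_i=0$, and (12) gives
$$\sum_i\omega_iN_i(z_i)=-\sum_iw_ih_i\|d_i\|^2 .$$
If $\beta=0$, then $\nu=-o$ and all $h_i\ge0$, so this sum is nonpositive.

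If $\beta>0$, then $1/h_i=\langle b_i,m_{i_0}\rangle/\langle\nu,m_{i_0}\rangle$ for every $i$. Thus only $h_{i_0}$ is negative, and $\sum_iw_i/h_i=0$. The Cauchy–Schwarz inequality gives
$$w_{i_0}^2\|d_{i_0}\|^2=\Big\|\sum_{i\ne i_0}w_id_i\Big\|^2\le\frac{w_{i_0}}{|h_{i_0}|}\sum_{i\ne i_0}w_ih_i\|d_i\|^2,$$
so the sum is again nonpositive.

By homogeneity, continuity and summation over coordinates, $\sum_iw_ie_i=-Kx$ implies
$$\sum_{i\in\mathcal A}\omega_i\big(\|P_i(x,e_i)\|^2-\|Q_i(x,e_i)\|^2\big)+\sum_{i\notin\mathcal A}w_i\big(\|x\|^2-\|e_i\|^2\big)\le0 .$$
This proves (b). ∎

### B. Proof of Lemma 3

Take two distinct candidates of client $i$, and write $\Delta$ for their differences. Let $j$ be the first layer where their addresses or indices differ. Let $j'\ge j$ be the first layer where their addresses differ. If there is none, put $j'=J+1$ and $a_{J+1}=0$. Lemma 2 gives $\|\Delta x\|\ge Ja_{j'}$.

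For the data (6), condition (4) becomes
$$2\sigma|\Omega|\le\|\Delta x\|^2+(1-\sigma^2)\|\Delta y\|^2+\sigma^2\big(\|\Delta y\|^2-\|\Delta e\|^2\big), \tag{13}$$
where
$$\Omega=\sum_{l'<l}\big([\zeta_l,\zeta_{l'}]-[\zeta_l',\zeta_{l'}']\big)-\sum_{l,l'}[\zeta_l,\zeta'_{l'}].$$
We have $\zeta_l=\zeta_l'$ for $l<j$, and the bracket is antisymmetric. Hence all terms involving a layer below $j$ cancel. Each of $\Omega$, $\|\Delta y\|^2$ and $\|\Delta e\|^2$ is therefore a sum over $l,l'\ge j$ of $O(1)$ inner products of table entries, with coefficients $O(a_la_{l'})$.

Give such an inner product the *ideal value* 1 if its factors are the same entry of a layer below $j'$, and 0 otherwise. By regularity, this changes it by at most $\delta$ if $l,l'<j'$, and by at most 2 otherwise. The amplitudes decay geometrically, so the total change in (13) is at most
$$C_1(\delta a_j^2+a_ja_{j'}) \tag{14}$$
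for a constant $C_1$ independent of $c_0$.

We now compute the ideal values. Every bracket pairs $u$-entries with $v$-entries, so the ideal value of $\Omega$ is zero. For $i\in\mathcal A$, (3) shows that the ideal value of $\|\Delta y\|^2-\|\Delta e\|^2$ is a positive multiple of
$$r^2\sum_{l<j':\ \pi_l\ne\pi_l'}a_l^2-\sum_{l<j':\ \pi_{l-1}\ne\pi_{l-1}'}a_l^2 .$$
This is nonnegative because $a_l=ra_{l-1}$. For $i\notin\mathcal A$, the ideal value is zero because $\|b_i\|=\|o\|$. If $j<j'$, the ideal value of $\|\Delta y\|^2$ is at least $2\langle o,\hat u_i\rangle^2a_j^2$.

Since $1-\sigma^2\ge1/J$, the ideal right side of (13) is at least
$$c_1\big(a_j^2/J+J^2a_{j'}^2\big) \tag{15}$$
for a constant $c_1>0$. When $j=j'$, the term $\|\Delta x\|^2$ alone gives this bound. By the continuity in Lemma 1, the constants are uniform in large $J$.

Take $c_0=c_1/(2C_1)$, so that the first term of (14) is at most half of (15). The same holds for the second term when $J$ is large, because $a_j^2/J+J^2a_{j'}^2\ge2\sqrt J\,a_ja_{j'}$. This proves (13).

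Next, $\Pr[|\chi_d^2/d-1|>\delta]\le2\mathrm e^{-d\delta^2/8}$. By polarization, each Gram entry violates regularity with probability at most $4\mathrm e^{-d\delta^2/8}$. A union bound over the $U(2JM)^2$ Gram entries at the true addresses gives a failure probability of at most $2^{-J}$.

On the remaining event, the planted candidate of every client is the point (7). By Lemma 1(a) with $K/\sigma$, the gradients (6) satisfy (2) there. Regularity also gives $\|G_lo\|\le2$, so $\|\theta^*\|\le\frac12+2\sum_la_l\le1$. ∎

### C. Proof of Lemma 4

We use a standard consequence of the chain rule. Let $Y=(Y_m)$ have independent components. Let the random set $\mathcal I$ be independent of $(Y,T)$ and contain each index with probability at most $p$. Then
$$I(Y_{\mathcal I};T\mid\mathcal I)\le p\,I(Y;T). \tag{16}$$
Indeed, for a fixed set, independence gives $I(Y_{\mathcal I};T)\le\sum_{m\in\mathcal I}I(Y_m;T\mid Y_{<m})$, and averaging proves (16).

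*Hybrid laws.* Define $\mathbb P_h$ like the true law, except that in layers $l>h$ the pairs $(u_{i,l},v_{i,l})$ are independent across clients. The true law is $\mathbb P_J$. Write $W_i$ for all planted variables of client $i$. Under every $\mathbb P_h$, the triple $(\Xi,W_i,X_i)$ has the same law, and the tables are independent given $(\Xi,W)$.

Given $\Xi$, the event $T_j=t$ is a product event $\bigcap_i\{X_i\in\mathcal X_i(t)\}$. Here $\mathcal X_i(t)$ contains the tables with which client $i$ produces its part of $t$ from the broadcasts determined by $t$. Put
$$f_i(t)=\Pr[X_i\in\mathcal X_i(t)\mid\Xi,W_i],\qquad \bar f_i(t)=\Pr[X_i\in\mathcal X_i(t)\mid\Xi,W_{i,<j}].$$
Consider the total variation distance between the prior of $W_{i,\ge j}$ and its law given $\Xi$, $W_{i,<j}$ and the event $X_i\in\mathcal X$. Let $\varphi_{i,j}$ be this distance evaluated at $\mathcal X=\mathcal X_i(T_j)$.

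For $h\le j-1$, the pairs $(W_{i,\ge j},X_i)$ are independent across clients given $(\Xi,W_{<j})$, and conditioning on a product event preserves this. Under these laws, $\varphi_{i,j}$ is therefore the distance between the prior of $W_{i,\ge j}$ and its posterior given $(\Xi,W_{<j},T_j)$.

Set $\varepsilon_j=\sum_i\mathbb E_{j-1}\varphi_{i,j}$. Since $\ell_1<0$, the record $T_1$ is empty and $\varepsilon_1=0$.

*Step 1: decoupling.* Replacing $f_i$ by $\min(f_i,\bar f_i)$ and telescoping gives
$$\Big(\prod_i\bar f_i-\prod_if_i\Big)_+\le\sum_i(\bar f_i-f_i)_+\prod_{i'\ne i}\bar f_{i'} .$$
Sum over $t$ and take expectations under $\mathbb P_h$ with $h\ge j-1$. The $i$-th term depends only on $(\Xi,W_{<j},W_{i,\ge j})$, whose law is the same for all such $h$. Its expectation is $\mathbb E_{j-1}\varphi_{i,j}$.

Hence the $\mathbb P_h$-law of $(\Xi,W,T_j)$ is within $\varepsilon_j$ of the law obtained by drawing $T_j$ from the kernel $\prod_i\bar f_i$. This kernel depends only on $(\Xi,W_{<j})$.

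*Step 2: information about the next layers.* Fix $j\ge2$ and a client $i$. Work under $\mathbb P_h$, with $h=j-2$ if $i\in\mathcal A$ and $h=j-1$ otherwise. Let $S$ consist of:

- the secrets $\Xi$;
- the tables and indices of all other clients;
- the entries of $X_i$ in layers below $j$;
- the indices $\pi_{i,l}$ with $l\le h$.

Then $S$, the remaining entries $X_{i,\ge j}$, and the remaining indices $\boldsymbol\pi=(\pi_{i,l})_{l>h}$ are mutually independent. The record $T_j$ is a function of $(S,X_{i,\ge j})$, and $W_{<j}$ is a function of $(S,\pi_{i,j-1})$.

Let $Y$ be the entries of $X_{i,\ge j}$ at the true addresses. The indices $\boldsymbol\pi$ select each of them with probability $1/M$. The selected entries $Y_{\boldsymbol\pi}$ are the vectors in $W_{i,\ge j}$, and they are independent of $\boldsymbol\pi$. By (16),
$$I(W_{i,\ge j};\Xi,W_{<j},T_j)\le I(Y_{\boldsymbol\pi};S,T_j\mid\boldsymbol\pi)\le\frac1MI(Y;T_j\mid S).$$
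The actual uploads in $T_j$ have entropy at most $UB(B+1)$. The lists of the other clients are functions of $S$.

It remains to treat $R_{i,j}$ when $i\in\mathcal A$. Its entropy is at most $2^{\ell_j+1}B(B+1)$. Given the client's own secret and its entries below layer $j$, this list depends only on $X_{i,\ge j}$. The other secret is independent of these data. By Lemma 2, it places each entry of $X_{i,\ge j}$ in $Y$ with probability at most $2^{-\ell_j}$. Conditioning on the rest of $S$ has no further effect, because $X_{i,\ge j}$ is independent of $S$. A second use of (16) gives
$$I(Y;R_{i,j}\mid S)\le2B(B+1).$$
Altogether $I(Y;T_j\mid S)\le\Lambda$, and Pinsker's inequality gives
$$\mathbb E_h\varphi_{i,j}\le\sqrt{\Lambda/M}. \tag{17}$$

*Step 3: changing the hybrid for a stateless client.* Let $i\in\mathcal A$. Its uploads strictly between rounds $n_{j-1}$ and $n_j$ are already listed in $R_{i,j}$. The round $n_{j-1}$ and its broadcast are determined by $T_{j-1}$. Hence $\mathcal X_i(T_j)$, and with it $\varphi_{i,j}\in[0,1]$, is a fixed function of $(\Xi,W_i,T_{j-1},X_i)$.

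Apply Step 1 at index $j-1$. The laws of $(\Xi,W_i,T_{j-1})$ under $\mathbb P_{j-1}$ and $\mathbb P_{j-2}$ are both within $\varepsilon_{j-1}$ of one common law. Given these variables, $X_i$ has the same law under both hybrids, namely its law given $(\Xi,W_i)$ conditioned on $\mathcal X_i(T_{j-1})$. Therefore
$$\mathbb E_{j-1}\varphi_{i,j}\le\mathbb E_{j-2}\varphi_{i,j}+2\varepsilon_{j-1}.$$

Together with (17), this yields $\varepsilon_j\le U(2\varepsilon_{j-1}+\sqrt{\Lambda/M})$. Hence $\varepsilon_J\le(2U)^J\sqrt{\Lambda/M}=2^{-J}$, and Step 1 with $j=h=J$ proves the lemma. ∎
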